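# A Simpler Convergence Proof for Contour Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Contour stochastic gradient Langevin dynamics (CSGLD) learns the masses of $m$ energy bands while it samples. Deng, Lin and Liang bounded the mean squared error of these estimates in terms of the step size, the learning rate, $1/m$ and the variance of the energy estimator. We give an elementary and self-contained proof of their theorem. It conditions one mixing time in the past and follows the distance from the estimate to a ball, which reduces the problem to one linear recursion. No Poisson equation, perturbed fixed point or invariant measure of the discrete chain is needed. The same argument gives their error bound for weighted averaging estimators.

## 1 Introduction

Stochastic gradient Langevin dynamics (Welling and Teh, 2011) makes posterior sampling affordable on large datasets, but it crosses energy barriers slowly. Flat histogram methods (Wang and Landau, 2001) lower these barriers by learning the mass of each energy band and dividing it out. CSGLD combines the two ideas. It was introduced by Deng, Lin and Liang (2020), cited below as [DLL].

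The main theorem of [DLL] states that the learned vector $\theta_k$ approaches the true vector of masses $\theta_\star$, with no convexity assumption on the energy:
$$
\mathbb E\|\theta_k-\theta_\star\|^2=\mathcal O\Big(\omega_k+\sup_{i\ge k_0}\epsilon_i+\frac1m+\sup_x\operatorname{Var}(\xi_n(x))\Big).\tag{1}
$$
Here $\omega_k$ is the step size, $\epsilon_k$ the learning rate, and $\xi_n$ the noise in the mini-batch energy. The original proof uses the Poisson equation method of Benveniste et al. (1990) and imports its estimates on the sampler from other papers.

This paper derives (1) from two facts. Under the flattened density, the mean update points toward a small ball around $\theta_\star$, whatever the current parameter is. And the sampler is close to the flattened density that was in force one mixing time earlier. We prove both, using only textbook facts about relative entropy and Gaussian convolution.

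## 2 Contour stochastic gradient Langevin dynamics

Let $\pi\propto e^{-U/\tau}$ be a probability density on $\mathbb R^d$. Fix $m\ge2$ and levels $u_1<\dots<u_{m-1}$ with spacing $\Delta u$, and put $u_0=-\infty$, $u_m=\infty$. Let $J(x)$ be the index $i$ with $u_{i-1}<U(x)\le u_i$. The vector to be estimated is $\theta_\star(i)=\pi(J=i)$.

### 2.1 The flattened density

For a positive probability vector $\theta$, set $\theta(0)=\theta(1)$ and
$$
s_\theta(i)=\frac{\log\theta(i)-\log\theta(i-1)}{\Delta u}.
$$
Let $\log\Psi_\theta$ be the continuous function that equals $\log\theta(1)$ at $u_1$ and has slope $s_\theta(i)$ on the $i$-th band. Given $\zeta>0$, define the probability densities
$$
\varpi_\theta\propto\frac{\pi}{\Psi_\theta^\zeta(U)},\qquad \widetilde\varpi_\theta=\frac1{Z_\theta}\frac{\pi}{\theta^\zeta(J)}.
$$
The function $-\tau\log\varpi_\theta$ is locally Lipschitz. Its gradient is $b_\theta=(1+\zeta\tau s_\theta(J))\nabla U$ almost everywhere.

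### 2.2 The stochastic approximation scheme

Let $\widetilde U=U+\xi_n$ be the unbiased energy estimate from a mini-batch of size $n$, with the scaling factor $N/n$ included. Let $\widetilde J(x)$ be the band containing $\widetilde U(x)$, and write
$$
\sigma^2=\sup_x\operatorname{Var}(\xi_n(x)),\qquad g_\theta=(1+\zeta\tau s_\theta(\widetilde J))\nabla\widetilde U.
$$
With standard Gaussian vectors $w_k$, unit vectors $e_i$ and $\widetilde J_k=\widetilde J(x_k)$, the algorithm is
$$
x_{k+1}=x_k-\epsilon_kg_{\theta_k}(x_k)+\sqrt{2\tau\epsilon_k}\,w_{k+1},
$$
$$
\theta_{k+1}=\theta_k+\omega_{k+1}\,\theta_k^\zeta(\widetilde J_{k+1})\,(e_{\widetilde J_{k+1}}-\theta_k).
$$

### 2.3 Related work

The proof in [DLL], also presented in Deng (2023), takes its moment bound from Raginsky et al. (2017) and its discretization error from Sato and Nakagawa (2014). It takes the index bias and the regularity of the Poisson solution from Deng et al. (2022), who rely on Andrieu et al. (2005). Deng et al. (2022) also streamline the argument for a related update by centering at the biased equilibrium, but they keep the Poisson equation. These are the closest proofs we know. Ours differs in three respects.

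First, we control the Markov noise by *conditioning on the past*. This device appears in Bertsekas and Tsitsiklis (1996) and Srikant and Ying (2019), and with a frozen auxiliary chain in Roberts and Rosenthal (2007) and Zou et al. (2019). It removes the Poisson solution, its regularity in $\theta$, the martingale decomposition and the summation by parts.

Second, our Lyapunov function is the *squared distance to a ball* that contains the bias, in the manner of Blackwell (1956). This removes the perturbation theory and the three lemmas on numerical sequences in [DLL]. The reweighting identity that we combine it with is theirs. Similar identities are used by Fort et al. (2016) and Benaïm and Bréhier (2017).

Third, we *prove the estimates on the sampler directly*, allowing for the jumps of $b_\theta$ at the levels $u_i$. The discretization estimate adapts the heat kernel method of Bencheikh and Jourdain (2020), who treat bounded measurable drifts. The contraction argument is that of Hairer and Mattingly (2008). Entropy comparisons of Langevin paths are standard; see Dalalyan (2017).

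## 3 Theoretical study

### 3.1 Convergence analysis

Let $\Theta$ be the compact parameter set of [DLL]. The error caused by the partition is measured by
$$
\eta=\sqrt2\,\sup_{\theta\in\Theta}\int\Big|\frac{\varpi_\theta}{\widetilde\varpi_\theta}-1\Big|\,d\pi .
$$
It is $\mathcal O(1/m)$ under the conventions of [DLL] (Section D.1).

**Lemma 1 (Stability, informal version of Lemma B1).** *Under $\varpi_\theta$, the mean update direction is $Z_\theta^{-1}(\theta_\star+r-\theta)$ with $\|r\|\le\eta$.*

The error caused by using $\widetilde J$ in place of $J$ is measured by a number $\gamma$, defined in (7).

**Lemma 2 (Local equilibrium, informal version of Lemma B3).** *Suppose the learning rates are at most $\epsilon$ and the parameter moves slowly. Given the history one mixing time ago, the law of $x_k$ is within $\mathcal O(\sqrt\epsilon+\gamma)$ of the flattened density of that time.*

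A bias of order $\sqrt\epsilon$ is enough for (1), because it only enlarges the ball and so enters the final bound squared.

**Theorem 1 ($L^2$ convergence rate, informal version of Theorem B1).** *Under the assumptions of [DLL], the bound (1) holds. More precisely, with $\epsilon=\epsilon_{k_0}$ and $k_0$ large,*
$$
\mathbb E\big(\|\theta_k-\theta_\star\|-\eta\big)_+^2\le\frac{4\omega_k}{\omega_{k_0}}+C\Big(\epsilon+\gamma^2+\log^2(1/\epsilon)\sup_{l\ge k_0}\frac{\omega_l}{\epsilon_l}\Big),\qquad k\ge k_0.
$$

Three points in the original statement need a precise reading.

- **Dissipativity.** The inequality is printed in [DLL] with the sign of the gradient reversed, which would make $\varpi_\theta$ non-integrable. We use the intended sign.
- **Small step sizes.** We take their hypothesis of a sufficiently small step size sequence to mean $\omega_k=o(\epsilon_k)$. This loses nothing, since it follows from their other assumptions (Proposition D1).
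- **Constants.** As in [DLL], constants may depend on $\Theta$ and the partition, and the coefficient of $\omega_k$ may depend on the two sequences. An unspecified multiple of $1/m$ then carries little information. For that reason, $\eta$ appears above with coefficient one.

### 3.2 Ergodicity and importance sampling

Lemma 2 also controls the estimator
$$
\widehat f_k=\frac{\sum_{i\le k}\theta_i^\zeta(\widetilde J_i)f(x_i)}{\sum_{i\le k}\theta_i^\zeta(\widetilde J_i)}.
$$

**Theorem 2 (Weighted averaging estimators, informal version of Theorem C1).** *For a constant learning rate $\epsilon$, a bounded measurable $f$ and all large $k$,*
$$
\mathbb E\Big|\widehat f_k-\int f\,d\pi\Big|=\mathcal O\Big(\sqrt\epsilon+\sqrt{\tfrac1k\textstyle\sum_{i\le k}\omega_i}+\frac1{\sqrt m}+\sigma\Big).
$$

This implies the asymptotic bias bound in Theorem 2 of [DLL].

## 4 Conclusion

The convergence of CSGLD follows from a reweighting identity and one mixing estimate. The argument uses only that the parameter driving the sampler moves slowly. It therefore also covers versions of the algorithm that keep this parameter in a compact set by construction.

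---

# Supplementary Material

Section A recalls the textbook facts we use. Section B proves the main theorem. Section C treats weighted averages, and Section D discusses the error terms and the step sizes.

## A Background on relative entropy and the heat semigroup

Write $\mu(f)=\int f\,d\mu$, let $\|\mu\|_1$ be the total mass of $|\mu|$, and put $W(x)=(1+\|x\|^2)^{1/2}$.

### A.1 Relative entropy

Consider two runs of $x_{l+1}=x_l-\epsilon_lg_l+\sqrt{2\tau\epsilon_l}\,w_{l+1}$ that start from the same history and draw mini-batches by the same rule. Suppose they use drifts $g_l$ and $g_l'$, each a function of the past and the current mini-batches. Let $\mathbb P,\mathbb P'$ be their laws. The chain rule and the formula for the relative entropy of two Gaussians give
$$
\mathrm{KL}:=\mathrm{KL}(\mathbb P'\|\mathbb P)=\frac1{4\tau}\,\mathbb E'\sum_l\epsilon_l\|g_l-g_l'\|^2.\tag{2}
$$
We use Pinsker's inequality $\|\mathbb P'-\mathbb P\|_1\le\sqrt{2\,\mathrm{KL}}$, and the implication
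$$
\mathbb P'(A)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(A)\ge\tfrac14e^{-2\,\mathrm{KL}}.\tag{3}
$$
The latter holds because data processing gives $\mathrm{KL}\ge\mathbb P'(A)\log(1/\mathbb P(A))-\log2$.

### A.2 Heat semigroup

Let $G_tf(x)=\mathbb Ef(x+\sqrt{2\tau t}\,w)$, so that $\partial_tG_tf=\tau\Delta G_tf$. Suppose $f$ is measurable, $|f|\le W^p$ and $0<s<t\le2$. Differentiating the Gaussian kernel gives
$$
\|\nabla^iG_tf\|\le Ct^{-i/2}W^p\quad(0\le i\le3),\qquad \|\nabla G_sf-\nabla G_tf\|\le C(s^{-1/2}-t^{-1/2})W^p.\tag{4}
$$
The second bound is the case $i=3$ integrated in time.

## B Stability and convergence analysis

### B.1 The algorithm

We distinguish the estimate $\theta_k$ from the parameter $\vartheta_k$ that drives the sampler. As in [DLL], we also allow a higher order term $\rho_k$. From fixed initial values,
$$
\begin{aligned}
x_{k+1}&=x_k-\epsilon_kg_{\vartheta_k}(x_k)+\sqrt{2\tau\epsilon_k}\,w_{k+1},\\
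\theta_k&=\theta_{k-1}+\omega_kH_k+\omega_k^2\rho_k,\qquad H_k=\vartheta_{k-1}^\zeta(\widetilde J_k)\,(e_{\widetilde J_k}-\theta_{k-1}).
\end{aligned}
$$
Here $\vartheta_k$ is any function of $\theta_0,\dots,\theta_k$ with $\|\vartheta_k-\vartheta_{k-1}\|\le\|\theta_k-\theta_{k-1}\|$.

The setting of [DLL] is $\vartheta_k=\theta_k$, with the iterates assumed to stay in $\Theta$. To avoid that assumption, let $\vartheta_k$ follow $\theta_k$ until the first exit from $\Theta$ and keep its last value in $\Theta$ afterwards. Our bounds then hold for CSGLD on the event that no exit has occurred.

Let $\mathcal F_k$ be the history up to the moment $x_k$ is produced. It determines $\theta_{k-1}$ and $\vartheta_{k-1}$. Mini-batches evaluated at $x_k$ are independent of $\mathcal F_k$, and the index and the gradient may share one. Put $t_k=\sum_{l<k}\epsilon_l$.

The *frozen chain* is the sampler with $\vartheta_k\equiv\vartheta$. Its transition kernel from step $j$ to step $k$ is $P_{j,k}$. All bounds on it below are uniform in $\vartheta\in\Theta$.

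### B.2 Convergence of the self-adapting parameter

**Assumption 1 (Compactness).** $\Theta$ is a compact set of positive probability vectors and $\vartheta_k\in\Theta$. The $\rho_k$ are uniformly bounded. Each $\theta_k$ is a probability vector, which is automatic if $\vartheta_k=\theta_k$ or $\rho_k\equiv0$.

**Assumption 2 (Smoothness).** $\nabla U$ is $M$-Lipschitz.

**Assumption 3 (Dissipativity).** $\langle b_\theta(x),x\rangle\ge\tilde m\|x\|^2-\tilde b$ for all $x$ and all $\theta\in\Theta$, where $\tilde m>0$.

**Assumption 4 (Gradient noise).** $\mathbb E\nabla\widetilde U(x)=\nabla U(x)$ and $\mathbb E\|\nabla\widetilde U(x)-\nabla U(x)\|^2\le M^2\|x\|^2+B^2$.

**Assumption 5 (Learning rate and step size).** The sequences $\epsilon_k$ and $\omega_k$ are positive, non-increasing, not summable, and bounded by a sufficiently small $c_0\le1/2$. Moreover $\omega_k\to0$ and, with $\phi=\inf_\Theta Z_\theta^{-1}\in(0,1]$,
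$$
\liminf_{k\to\infty}\Big(2\phi\frac{\omega_k}{\omega_{k+1}}+\frac{\omega_{k+1}-\omega_k}{\omega_{k+1}^2}\Big)>0.
$$

These assumptions are in force throughout. The further condition $\epsilon_k\to0$ of [DLL] is not needed. Rearranging the last display gives
$$
1-2\phi\omega_k\le\omega_k/\omega_{k-1}\quad\text{for all large }k.\tag{5}
$$

The positive constants $C,c$ depend only on $U,d,\tau,\zeta,\Theta,x_0$, the partition and the constants in Assumptions 1–4. They do not depend on $k$, the two sequences or $\sigma$. We assume $\sigma\le1$, since otherwise (1) follows from $\|\theta_k-\theta_\star\|^2\le2$.

We record three direct consequences of the assumptions.

*The energy tends to infinity.* By Assumption 2, $U\le U(x)+M/2$ on half of the unit ball around $x$. So $e^{-U(x)/\tau}$ is at most $C$ times the $\pi$-mass of that ball, which tends to zero as $\|x\|\to\infty$.

*The flattened densities have Gaussian tails.* Integrating Assumption 3 along rays gives $\varpi_\theta(x)\le Ce^{-c\|x\|^2}$.

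*The drift is biased only through wrong indices.* Put $D(x)=\min_{1\le i<m}|U(x)-u_i|$ and
$$
\Gamma(x)=\mathbb E\big[(1+\|\nabla\widetilde U(x)\|)\,1\{\widetilde J(x)\ne J(x)\}\big].
$$
A wrong index requires $|\xi_n|\ge D$. Assumptions 2 and 4, with the Cauchy–Schwarz and Chebyshev inequalities, therefore give
$$
\mathbb E\|\nabla\widetilde U\|^2+\mathbb E\sup_{\theta\in\Theta}\|g_\theta\|^2\le CW^2,\qquad\|\mathbb Eg_\theta-b_\theta\|\le C\Gamma,\qquad\Gamma\le CW\min(1,\sigma/D).\tag{6}
$$
The minimum is read as $1$ where $D=0$. The index error is
$$
\gamma=\sup_{\theta\in\Theta}\varpi_\theta(W^4\Gamma).\tag{7}
$$

**Lemma B1 (Stability, restatement of Lemma 1).** *For $\vartheta\in\Theta$ and any probability vector $\theta$,*
$$
h(\vartheta,\theta):=\int\vartheta^\zeta(J)(e_J-\theta)\,d\varpi_\vartheta=Z_\vartheta^{-1}(\theta_\star+r-\theta)\quad\text{with }\|r\|\le\eta.
$$

**Proof.** By the definition of $\widetilde\varpi_\vartheta$,
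$$
Z_\vartheta\,\vartheta^\zeta(J)\,\varpi_\vartheta=\pi+(\varpi_\vartheta/\widetilde\varpi_\vartheta-1)\,\pi.\tag{8}
$$
Integrate $e_J-\theta$ against both sides and use $\|e_J-\theta\|\le\sqrt2$. ∎

**Lemma B2 (Uniform $L^2$ bounds).** *For $j\le k$, $\ \mathbb E[W^2(x_k)\mid\mathcal F_j]\le e^{-c(t_k-t_j)}W^2(x_j)+C$.*

**Proof.** Put $\vartheta_{-1}=\vartheta_0$. By (6), $\mathbb E[g_{\vartheta_k}(x_k)\mid\mathcal F_k]$ differs from $b_{\vartheta_{k-1}}(x_k)$ by at most $C\Gamma(x_k)+Cc_0W(x_k)$. Since $D\to\infty$ at infinity, $\Gamma=o(W)$. For small $c_0$, Assumption 3 then gives
$$
\mathbb E[\langle g_{\vartheta_k}(x_k),x_k\rangle\mid\mathcal F_k]\ge\tfrac{\tilde m}2\|x_k\|^2-C.
$$
Expanding the square yields $\mathbb E[W^2(x_{k+1})\mid\mathcal F_k]\le(1-c\epsilon_k)W^2(x_k)+C\epsilon_k$. Iterate. ∎

From now on $\epsilon\le c_0$ is an upper bound for the learning rates under consideration, and $\beta=\sqrt\epsilon+\gamma$. In Section B.3 we prove that the frozen chain satisfies
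$$
\|P_{j,k}(x,\cdot)-\varpi_\vartheta\|_1\le Ce^{-c(t_k-t_j)}W^2(x)+C\beta\qquad\text{whenever }\epsilon_j\le\epsilon.\tag{9}
$$
With this $c$, define the mixing time $\ell=1+c^{-1}\log(1/\epsilon)$.

**Lemma B3 (Local equilibrium, restatement of Lemma 2).** *Let $j\ge1$, $\epsilon_j\le\epsilon$ and $\ell\le t_k-t_j\le2\ell$, and put $\Omega=\sum_{l=j}^{k-1}\omega_l$. Let $X\sim\varpi_{\vartheta_{j-1}}$. Given $\mathcal F_j$, the laws of $(x_k,\widetilde J_k)$ and $(X,J(X))$ differ in $\|\cdot\|_1$ by at most*
$$
C\beta+C\big(\epsilon+\sqrt\ell\,\Omega\big)W^2(x_j).
$$

**Proof.** Compare the sampler with the chain frozen at $\vartheta_{j-1}$ from step $j$ on. At steps $j\le l<k$ the drifts differ by at most $C\Omega\|\nabla\widetilde U(x_l)\|$. By (2) and Lemma B2, the entropy of the sampler relative to the frozen chain is at most $C\ell\Omega^2W^2(x_j)$. Pinsker's inequality and (9) give the bound for $x_k$ and $X$.

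Attaching the mini-batch index to both variables does not increase the distance. Replacing $\widetilde J(X)$ by $J(X)$ adds at most $2\gamma$. ∎

**Theorem B1 ($L^2$ convergence rate, restatement of Theorem 1).**

*(a) Let $k\ge k_0\ge1$, $\epsilon\in[\epsilon_{k_0},c_0]$ and $\kappa=\sup_{l\ge k_0}\omega_l/\epsilon_l$. Then*
$$
\mathbb E\big(\|\theta_k-\theta_\star\|-\eta\big)_+^2\le4\prod_{l=k_0+1}^k(1-2\phi\omega_l)+C\big(\epsilon+\gamma^2+\kappa\log^2(1/\epsilon)\big).
$$

*(b) Suppose $\omega_k=o(\epsilon_k)$. For every $k_0$ there is $\lambda<\infty$ such that, for all $k$,*
$$
\mathbb E\|\theta_k-\theta_\star\|^2\le\lambda\omega_k+C\sup_{i\ge k_0}\epsilon_i+\frac Km+C\sigma^2.
$$
*Here $K=1+m\big(2\eta^2+C\pi(D=0)\big)$ is independent of $k$, the two sequences and $\sigma$. In particular, (1) holds.*

**Proof.** (a) Put $\mathcal E=\epsilon+\kappa\ell^2$. Suppose first that $t_k-t_{k_0}\ge\ell$, and let $j\ge k_0$ be the last index with $t_k-t_j\ge\ell$. Then $t_k-t_j\le2\ell$ and $\Omega\le2\kappa\ell$. So both parameters move by at most $C\kappa\ell$ between steps $j-1$ and $k-1$, and Lemma B3 gives
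$$
\big\|\mathbb E[H_k\mid\mathcal F_j]-h(\vartheta_{j-1},\theta_{j-1})\big\|\le C_1\beta+C\mathcal E\,W^2(x_j).\tag{10}
$$

Consider the closed ball with center $\theta_\star$ and radius $R=\eta+C_1\beta/\phi$. Let $T_k$ be $\theta_k$ minus its projection onto this ball. Then $T_k$ is a 1-Lipschitz function of $\theta_k$, and
$$
\|T_k\|\le\sqrt2,\qquad\langle T_k,\theta_k-\theta_\star\rangle=\|T_k\|(\|T_k\|+R).
$$
By Lemma B1,
$$
\langle T_{j-1},h(\vartheta_{j-1},\theta_{j-1})\rangle\le-\phi\|T_{j-1}\|\big(\|T_{j-1}\|+R-\eta\big)=-\phi\|T_{j-1}\|^2-C_1\beta\|T_{j-1}\|.
$$
The last term cancels the bias $C_1\beta$ in (10). Take expectations using Lemma B2, and replace $T_{j-1}$ by $T_{k-1}$ at a cost of $C\kappa\ell$. With $y_k=\mathbb E\|T_k\|^2$, we get
$$
\mathbb E\langle T_{k-1},H_k\rangle\le-\phi y_{k-1}+C\mathcal E.
$$
The projection minimizes distance, so $\|T_k\|\le\|T_{k-1}+\theta_k-\theta_{k-1}\|$. Squaring and using $\omega_k\le\kappa$ gives
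$$
y_k\le(1-2\phi\omega_k)\,y_{k-1}+C\omega_k\mathcal E.\tag{11}
$$

For the indices $k>k_0$ with $t_k-t_{k_0}<\ell$, boundedness gives (11) with $1$ in place of $\mathcal E$. Their step sizes sum to at most $2\kappa\ell\le2\mathcal E$. Iterating from $y_{k_0}\le2$ therefore gives
$$
y_k\le2\prod_{l=k_0+1}^k(1-2\phi\omega_l)+C\mathcal E.
$$
Since $(\|\theta_k-\theta_\star\|-\eta)_+\le\|T_k\|+C_1\beta/\phi$, part (a) follows.

(b) Let $\epsilon=\epsilon_{k_0}$. Choose $k_1\ge k_0$ so that (5) holds beyond $k_1$ and $\log^2(1/\epsilon)\sup_{l\ge k_1}\omega_l/\epsilon_l\le\epsilon$. Apply (a) from $k_1$. By (5) the product is at most $\omega_k/\omega_{k_1}$, so
$$
\mathbb E\|\theta_k-\theta_\star\|^2\le8\,\omega_k/\omega_{k_1}+C\epsilon+2\eta^2+C\gamma^2.
$$
For $k<k_1$ this holds trivially.

It remains to bound $\gamma$. On the compact set $\{D\le1\}$ we have $\varpi_\theta\le C\pi$. So for $0<r\le1$, (6) and the Cauchy–Schwarz inequality give
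$$
\gamma^2\le C\sup_{\theta\in\Theta}\varpi_\theta\big(\min(1,\sigma^2/D^2)\big)\le C\big(\pi(D\le r)+\sigma^2/r^2\big).\tag{12}
$$
As $r\to0$, $\pi(0<D\le r)\to0$. Fix $r$ so that this set contributes at most $1/m$ to the bound. The choice does not depend on $k$, the two sequences or $\sigma$. ∎

### B.3 Technical lemmas

Only (9) is left. Fix $\vartheta\in\Theta$ and drop it from the notation.

**Lemma B4 (Near invariance).** *If $\epsilon_j\le\epsilon$, $t_k-t_j\le2$ and $|f|\le W^2$, then $|\varpi(P_{j,k}f)-\varpi(f)|\le C\beta$.*

**Proof.** Shift indices so that $j=0$ and $t_0=0$. For $i<k$ put
$$
f_i=P_{i,k}f,\qquad v_i=G_{\epsilon_i}f_{i+1},\qquad q_i=f_i-v_i,
$$
and let $q_k=f_k=f$. Lemma B2 gives $|f_i|+|v_i|\le CW^2$. Unrolling the definitions gives
$$
v_i=G_{t_r-t_i}f_r+\sum_{i<l<r}G_{t_l-t_i}q_l,\qquad i<r\le k.\tag{13}
$$
Note that $f_i(x)=\mathbb Ev_i(x-\epsilon_ig(x))$. Let $E_i$ be the event $\epsilon_i\|g(x)\|\le W(x)$, and set
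$$
A_iv(x)=\mathbb E\big[\big(v(x-\epsilon_ig(x))-v(x)\big)1_{E_i}\big].
$$
On $E_i$ we have $W\le2W(x)$ along the step. Off $E_i$, the increment of $v_i$ is at most $C\epsilon_i^2\|g\|^2$ in absolute value. Hence
$$
|q_i-A_iv_i|\le C\epsilon_i^2W^2.\tag{14}
$$

*(i) The $q_l$ are summable.* Let $S$ be the least number such that
$$
\|\nabla v_i\|\le S\,(t_k-t_i)^{-1/2}W^3\quad\text{for all }i<k.
$$
It is finite by (4). By (14),
$$
|q_l|\le C(S+1)\,\epsilon_l\,(t_k-t_l)^{-1/2}W^4,\qquad l<k.\tag{15}
$$
Fix $i$, $x$ and $\delta\in(0,\frac12]$, and put $t_*=\delta^2(t_k-t_i)/W^2(x)$. Use (13) with the first $r$ such that $t_r-t_i\ge t_*$. For $i<l<r$ we have $t_k-t_l\ge(t_k-t_i)/2$. Since $\epsilon_l\le t_l-t_{l-1}$, we also have $\sum_{i<l<r}\epsilon_l(t_l-t_i)^{-1/2}\le2\sqrt{t_*}$. So (4) and (15) give
$$
\|\nabla v_i(x)\|\le\frac{CW^2(x)}{\sqrt{t_*}}+\frac{C(S+1)\sqrt{t_*}\,W^4(x)}{\sqrt{t_k-t_i}}\le C\Big(\frac1\delta+\delta(S+1)\Big)\frac{W^3(x)}{\sqrt{t_k-t_i}}.
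$$
Thus $S\le C/\delta+C\delta(S+1)$, and a small fixed $\delta$ gives $S\le C$. Summing (15),
$$
\sum_{l\le k}\|q_l/W^4\|_\infty\le C.\tag{16}
$$

*(ii) Drift and diffusion cancel under $\varpi$.* Let $|q|\le W^4$, $i<l\le k$ and $t=t_l-t_i$. Apply Taylor's formula on $E_i$, using (4), (6), $t\ge\epsilon_i$ and $\mathbb E[\|g\|1_{E_i^c}]\le C\epsilon_iW$. This gives
$$
\big|A_iG_tq+\epsilon_i\langle b,\nabla G_tq\rangle\big|\le C\epsilon_it^{-1/2}\big(\Gamma W^4+\sqrt\epsilon\,W^6\big).
$$
Since $\tau\nabla\varpi=-b\varpi$, integration by parts gives $\frac d{ds}\varpi(G_sq)=\varpi(\langle b,\nabla G_sq\rangle)$. Combining these two facts with (4),
$$
\big|\varpi\big(A_iG_tq+G_tq-G_{t-\epsilon_i}q\big)\big|\le C\int_{t-\epsilon_i}^t\Big(\frac\beta{\sqrt s}+\frac1{\sqrt s}-\frac1{\sqrt{s+\epsilon}}\Big)ds.
$$
As $i$ ranges over $0,\dots,l-1$, these intervals tile $[0,t_l]$. The integral over $[0,2]$ is at most $3\beta+2\sqrt\epsilon$. Therefore
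$$
\Big|\varpi\Big(G_{t_l}q-q+\sum_{i<l}A_iG_{t_l-t_i}q\Big)\Big|\le C\beta.
$$
Apply this to each $q_l$ and sum over $l$, using (16). By (13) with $r=k$, we have $\sum_{l>i}G_{t_l-t_i}q_l=v_i$ and $\sum_lG_{t_l}q_l=f_0$. The result is
$$
\Big|\varpi(f_0)-\varpi(f)+\sum_{i<k}\varpi(A_iv_i-q_i)\Big|\le C\beta.
$$
By (14), the remaining sum is at most $C\epsilon$ in absolute value. ∎

**Lemma B5 (Mixing of the frozen chain).** *Inequality (9) holds.*

**Proof.** First let $P=P_{j,k}$ be a block of length $t=t_k-t_j\in[1,2]$. By Lemma B2, $PW^2\le\alpha W^2+C_2$ for some $\alpha<1$. Put $R=4C_2/(1-\alpha)$.

Suppose $W^2(x)\le R$. Compare the chain started at $x$ with the run in which $g$ is replaced by the constant $x/t$. That run ends with law $N(0,2\tau tI)$, whatever $x$ is. By (2) and (6), its entropy relative to the chain is at most $C$. By (3) there is $p>0$ such that $P(x,A)\ge p$ whenever $A$ has Gaussian mass at least $1/2$. Every Borel set or its complement has such mass. Hence
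$$
\|P(x,\cdot)-P(y,\cdot)\|_1\le2-2p\qquad\text{if }W^2(x),W^2(y)\le R.
$$

Following Hairer and Mattingly, put $L=2C_2/p$ and $\|\mu\|_*=\int(L+W^2)\,d|\mu|$. For $x\ne y$ and $z=W^2(x)+W^2(y)$,
$$
\|P(x,\cdot)-P(y,\cdot)\|_*\le\begin{cases}(2-p)L+\alpha z,&z\le R,\\ 2L+\frac{1+\alpha}2z,&z>R.\end{cases}
$$
Both bounds are at most $\varrho(2L+z)=\varrho\|\delta_x-\delta_y\|_*$ for a fixed $\varrho<1$. Integrate $x$ and $y$ against the normalized positive and negative parts of $\mu-\varpi$, and use Lemma B4. For any probability measure $\mu$, this gives
$$
\|\mu P-\varpi\|_*\le\varrho\|\mu-\varpi\|_*+C\beta.
$$
Cut a general time interval into such blocks and a final piece of length less than $1$, and iterate. On the final piece, Lemma B4 shows that the $\|\cdot\|_1$ distance to $\varpi$ grows by at most $C\beta$. ∎

This completes the proof of the main theorem.

## C Ergodicity and importance sampling

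Define $\widehat f_k$ as in Section 3.2, with weights $\vartheta_i^\zeta(\widetilde J_i)$. Put $\bar\omega_k=k^{-1}\sum_{i\le k}\omega_i$.

**Theorem C1 (Weighted averaging estimators, restatement of Theorem 2).** *Let $\epsilon_k\equiv\epsilon$ and $p=\lceil\ell/\epsilon\rceil$. For measurable $f$ with $0\le f\le1$,*
$$
\mathbb E|\widehat f_k-\pi(f)|\le2\eta+C\big(\sqrt\epsilon+\gamma+\sqrt{p/k}+\ell p\,\bar\omega_k\big).
$$
*For all large $k$, the right side is at most $C(\sqrt\epsilon+\sqrt{\bar\omega_k}+\sqrt{K/m}+\sigma)$.*

**Proof.** We may assume $2\eta\le1$ and $p<k$. For either sign, let
$$
\varphi=\pm(f-\pi(f))-2\eta,\qquad Y_i=\vartheta_i^\zeta(\widetilde J_i)\varphi(x_i).
$$
Since $|\varphi|\le2$, identity (8) gives $\varpi_\vartheta(\vartheta^\zeta(J)\varphi)\le0$ for every $\vartheta\in\Theta$. For $i>p$, Lemmas B2 and B3 therefore give
$$
\mathbb E\big(\mathbb E[Y_i\mid\mathcal F_{i-p}]\big)_+\le C(\beta+\ell p\,\omega_{i-p}).
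$$
The variables $Y_i-\mathbb E[Y_i\mid\mathcal F_{i-p}]$ are bounded, and they are orthogonal at lags greater than $p$. So their sum has $L^2$ norm at most $C\sqrt{pk}$. The first $p$ terms contribute at most $2p\le2\sqrt{pk}$. Hence
$$
\mathbb E\Big(\frac1k\sum_{i\le k}Y_i\Big)_+\le C\big(\beta+\ell p\,\bar\omega_k+\sqrt{p/k}\big).
$$
The weights are bounded below, so the same bound holds for $\mathbb E(\pm(\widehat f_k-\pi(f))-2\eta)_+$. This proves the first claim. The second follows from (12), $\bar\omega_k\to0$ and $k\bar\omega_k\to\infty$. ∎

## D Further discussion

### D.1 The partition and index errors

Let $\Lambda=\sup_{\theta\in\Theta}\max_i|s_\theta(i)|$ and $q_\theta=\theta^\zeta(J)/\Psi_\theta^\zeta(U)$. Put $u_{\max}=u_{m-1}+\Delta u$, and define
$$
\nu=\sup_{\theta\in\Theta}\int_{\{U>u_{\max}\}}|q_\theta-1|\,d(\pi+\widetilde\varpi_\theta),\qquad\chi=e^{\zeta\Lambda\Delta u}-1+\nu.
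$$
On $\{U\le u_{\max}\}$ we have $|\log q_\theta|\le\zeta\Lambda\Delta u$. So $|q_\theta-1|$ has mean at most $\chi$ under both $\pi$ and $\widetilde\varpi_\theta$. Since $\varpi_\theta/\widetilde\varpi_\theta=q_\theta/\widetilde\varpi_\theta(q_\theta)$,
$$
\eta\le\frac{2\sqrt2\,\chi}{1-\chi}\qquad\text{when }\chi<1.
$$

The partition estimate in [DLL] takes $\Delta u=\mathcal O(1/m)$, treats the slopes as bounded, and neglects energies above $u_{\max}$. In our notation, these conventions read $\Lambda\Delta u+\nu=\mathcal O(1/m)$, and they give $\eta=\mathcal O(1/m)$. If also the level sets $\{U=u_i\}$ have no mass, as is true of all but countably many levels, then $K=1+\mathcal O(1/m)$. Theorem B1 itself needs none of these conditions.

The proof of Theorem B1(b) charges a thin layer around the levels to the term $1/m$. This is unnecessary if $\pi(D\le r)=\mathcal O(r)$ and $\mathbb E\|\nabla\widetilde U\|^3\le CW^3$. In that case Hölder's inequality gives $\Gamma\le CW\min(1,\sigma/D)^{4/3}$, and integration gives $\gamma=\mathcal O(\sigma)$.

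### D.2 The ratio of step size to learning rate

In [DLL], $\vartheta_k=\theta_k\in\Theta$ for all $k$. The hypothesis of Theorem B1(b) is then automatic.

**Proposition D1.** *If the event $\mathcal S=\{\vartheta_k=\theta_k\text{ for all }k\}$ has positive probability, then $\omega_k=o(\epsilon_k)$.*

**Proof.** Suppose $\omega_k\ge a\epsilon_k$ for some $a>0$ and infinitely many $k$, and take such a $k$ large. Constants may now depend on $a$. Let $\delta=\min_{\theta\in\Theta,\,i}\theta(i)$ and $L=4\delta^{-\zeta-1}$. Let $k'$ be the first index with $\sum_{k<l\le k'}\omega_l\ge L$. By (5), $\omega_l\ge c\omega_k\ge ca\epsilon_l$ on this window, so $t_{k'}-t_k\le C$. Define
$$
A=\Big\{\sum_{k<l\le k'}\omega_l1\{\widetilde J_l\ne m\}\le1\Big\}.
$$
On $\mathcal S$, up to $\mathcal O(\omega_l^2)$, the coordinate $\theta_l(m)$ gains at least $\delta^{\zeta+1}\omega_l$ when $\widetilde J_l=m$ and loses at most $\omega_l$ otherwise. On $\mathcal S\cap A$ it would gain at least $2-o(1)$ in total, which is impossible. So $\mathcal S\cap A$ is empty.

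Choose $j$ with $t_k-t_j\in[1,2]$, and suppose $\|x_j\|\le R$. From step $j$ on, replace the drift by a constant vector, and call the resulting law $\mathbb P'$. Since $U\to\infty$ and $\sigma\le1$, a long enough vector makes $\mathbb P'(\widetilde J_l\ne m)\le1/(2L+2)$ throughout the window. Its length depends on $R$ but not on $k$. Markov's inequality gives $\mathbb P'(A)\ge1/2$.

By (2) and (3), there is $p_R>0$, independent of $k$, such that $\mathbb P(\mathcal S\mid\mathcal F_j)\le1-p_R$ on $\{\|x_j\|\le R\}$. By Lévy's zero–one law, $\mathbb P(\mathcal S\mid\mathcal F_j)\to1$ almost surely on $\mathcal S$. Letting $k\to\infty$ along the subsequence and using Lemma B2,
$$
\mathbb P(\mathcal S)\le\sup_j\mathbb P(\|x_j\|>R)\le C/R^2.
$$
Since $R$ is arbitrary, $\mathbb P(\mathcal S)=0$. ∎
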